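# A nearly tight lower bound on the mixing time of the Jerrum–Sinclair–Vigoda chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct bipartite graphs on $n+n$ vertices on which the Markov chain of Jerrum, Sinclair and Vigoda, in its vertex-proposal form, needs $n^4/(\log n)^{O(1)}$ steps to mix from a perfect matching of maximum activity. This holds for all hole weights within a factor two of the ideal ones. We also show that, with such weights and such a start, $O(n^4\log n)$ steps always suffice.

## 1. PROBLEM DESCRIPTION AND HISTORY

Jerrum, Sinclair and Vigoda [8, 9] approximate the permanent by simulating a Markov chain on the perfect and near-perfect matchings of a bipartite graph. The moves are those of Broder [3], analyzed by Jerrum and Sinclair [7]. What is new in [8] is that a near-perfect matching is weighted according to its two unmatched vertices, or *holes*, so that all hole patterns are about equally likely.

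The main technical result of [8], its Theorem 4, concerns a graph with $n+n$ vertices and $m$ edges. It assumes that the hole weights are within a factor two of their ideal values, and that the initial state is a perfect matching of maximum activity. It concludes that the chain mixes in $O(m^6n^9\log n)$ steps. We ask how far this bound can be lowered.

Later work uses the version in [9], which proposes a random vertex rather than a random edge. Bezáková, Štefankovič, Vazirani and Vigoda [2] bounded its relaxation time by $O(n^4)$. Chen, Vigoda and Yang [5] obtained $O(n^3)$ for a relaxation time restricted to functions of the hole pattern. Chen, Guo, Vigoda and Yang [4] multiplied the weights of perfect matchings by $n^2$, and proved that the relaxation time is then $O(n^3\log n)$ and the mixing time $O(n^4\log^2n)$.

In each of these analyses, passing from relaxation to mixing costs a factor $\log n!$. That factor is the bottleneck in the first algorithm of [4], whose authors avoid it by means of a separate sampler running in time $\tilde O(n^2)$. For many chains such a factor is an artefact of the spectral method, and one might expect the same here.

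Existing negative results do not settle the matter. Exponential lower bounds are known when the hole weights are omitted [1], and when the graph is not bipartite [11]. Under the hypotheses of [8], we know of no earlier lower bound beyond the order $n^3$ given by two holes diffusing on a long path.

In this paper we show that a factor of nearly $n$ is really present. To treat the different versions together, let $\gamma$ be the probability of proposing a given move, up to a factor two. Thus $\gamma=1/(2m)$ in [8], and $\gamma=1/(4n)$ in [9, 4]. Call the chain *admissible* if its hole weights are within a factor two of ideal and its perfect matchings carry an extra factor $\kappa\in[1,n^2]$. (Precise definitions are in section 2.)

**Theorem 1.** *There is a constant $C$ with the following property. For every sufficiently large $n$ there is a bipartite graph $G$, with $n+n$ vertices, $O(n)$ edges and a perfect matching $M_0$, such that in each of the settings*

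*(a) the graph $G$ with all activities $1$;*

*(b) the complete bipartite graph, with activity $1$ on the edges of $G$ and suitably chosen activities in $[1/n!,1]$ on the other edges,*

*every admissible chain started at $M_0$ is at variation distance $1-o(1)$ from stationarity after*
$$T=\lfloor\gamma^{-1}n^3/(\log n)^C\rfloor$$
*steps.*

In both settings $M_0$ has maximum activity. The next theorem, which removes a logarithm from the bounds of [4], shows that Theorem 1 is tight up to logarithmic factors.

**Theorem 2.** *On any bipartite graph with $n+n$ vertices, positive edge activities and a perfect matching, every admissible chain has relaxation time at most $36n^2/\gamma$. From a perfect matching of maximum activity, it comes within variation distance $\delta$ of stationarity in $O(\gamma^{-1}n^2(n\log n+\log\delta^{-1}))$ steps.*

The worst-case mixing time from such a start is therefore $\tilde\Theta(n^4)$ for the chains of [9, 4]. For the chain of [8] it is $\tilde\Theta(mn^3)$, both when $m=\Theta(n)$ and when $m=n^2$. These results concern a particular chain started from a fixed state. They do not limit algorithms that use warm starts or other weights. Also, the small activities in setting (b) are not all equal.

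The example has two parts. The first is a *trap*, which can hold the two holes for nearly a full relaxation time, but which is rarely entered in equilibrium. The second consists of almost $n$ small *cells*, each starting in an atypical configuration. Left to themselves, the cells would equilibrate in parallel. We arrange that the entropy gained when one cell equilibrates has a good chance of driving the holes into the trap. The chain then pays for the cells one after another.

Section 2 fixes notation. Section 3 describes $G$, and section 4 proves Theorem 1(a). Section 5 passes to the complete graph, and section 6 proves Theorem 2. Section 7 records consequences for rejection-free simulation and for the estimation of hole weights. We do not try to optimize the powers of $\log n$.

## 2. MARKOV CHAINS AND ELECTRICAL NETWORKS

### 2.1 The chain

Let $\mathcal M$ be the set of perfect matchings, and $\mathcal M(u,v)$ the set of near-perfect matchings with left hole $u$ and right hole $v$. The activity $\lambda(M)$ of a matching is the product of its edge activities, and the activity of a set of matchings is the sum over its members. For each nonempty $\mathcal M(u,v)$, the ideal hole weight is
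$$w^*(u,v)=\lambda(\mathcal M)/\lambda(\mathcal M(u,v)).$$
Given $w$ with $w^*/2\le w\le2w^*$, and $\kappa\in[1,n^2]$, put
$$\Lambda(M)=\begin{cases}\kappa\lambda(M)&\text{if }M\in\mathcal M,\\ w(u,v)\lambda(M)&\text{if }M\in\mathcal M(u,v).\end{cases}$$

There are three kinds of *move*. A *removal* deletes an edge of a perfect matching. An *addition* inserts an edge joining the two holes. A *slide* inserts an edge from a hole to a matched vertex and deletes the old edge at that vertex. Each state has at most $2n$ moves.

An *admissible chain* proposes each move $M\to M'$ with a probability in $[\gamma,2\gamma]$, the same in both directions, and accepts it with probability $\min\{1,\Lambda(M')/\Lambda(M)\}$. With probability at least $1/2$ it proposes nothing. It is reversible, with stationary distribution $\pi\propto\Lambda$.

We distinguish moves, which change the state, from *steps*, which need not. The *rate* of a move is its transition probability divided by $\gamma$. Its *conductance* $Q(M,M')$ is its rate multiplied by $\Lambda(M)$. Thus $Q$ is symmetric and
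$$Q(M,M')=\Theta(\min\{\Lambda(M),\Lambda(M')\}).$$

### 2.2 Electrical networks

We use the standard theory of random walks on networks [10, Chapter 9]. The energy of a function $\varphi$ is $\mathcal E(\varphi)=\sum Q(x,y)(\varphi(x)-\varphi(y))^2$, and the energy of a flow $\theta$ is $\sum\theta(x,y)^2/Q(x,y)$. Both sums are over undirected edges.

**Lemma 3.** *Let $X,Y,L$ be disjoint sets of vertices of a finite network, whose union can be reached from every vertex. Let $h(y)$ be the probability that the walk from $y$ first meets this union in $Y$. Suppose that*

*(i) some unit flow from $X$ to $Y$ avoids $L$ and has energy at most $E_1$;*

*(ii) some function, equal to $1$ on $X\cup Y$ and to $0$ on $L$, has energy at most $E_2$ when edges between $X\cup Y$ and $L$ are ignored.*

*Then*
$$\Phi:=\sum_{x\in X}\sum_yQ(x,y)h(y)\ge 1/E_1-E_2 .$$

*Proof.* Delete the edges between $X\cup Y$ and $L$; this does not change $\Phi$. Define $h_X$ and $h_L$ in the same way as $h_Y=h$, and write $\Phi_{XY}=-\mathcal E(h_X,h_Y)$, and so on, using the associated bilinear form. Summation by parts gives $\Phi_{XY}=\Phi$, and shows likewise that $\Phi_{XL},\Phi_{YL}\ge0$. Since $h_X+h_Y+h_L=1$,
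$$\mathcal E(h_X)=\Phi+\Phi_{XL},\qquad \mathcal E(h_L)=\Phi_{XL}+\Phi_{YL}.$$
Thomson's principle gives $\mathcal E(h_X)\ge1/E_1$, and Dirichlet's principle gives $\mathcal E(h_L)\le E_2$. Subtract. $\square$

## 3. THE CONSTRUCTION

We describe $G$ by a digraph $D$ on $n$ vertices. Each vertex $x$ has a left copy $x^+$ and a right copy $x^-$. The edges of $G$ are $x^+x^-$ for each vertex $x$, and $x^+y^-$ for each arc $x\to y$. We say that $x$ is *idle* if the matching contains $x^+x^-$. In the initial state $M_0$, every vertex is idle.

A perfect matching is now a family of disjoint directed cycles. A near-perfect matching with holes $a^+$ and $b^-$ is a directed path from its *tail* $b$ to its *head* $a$, together with cycles disjoint from the path and from each other. The path may be a single vertex. We write $[b,a]$ for a state with these ends, the rest of the state being clear from the context.

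By a slide, either end can *extend* the path to an idle vertex, or *retract* it by one vertex. The tail $b$ can also take an arc $x\to b$, where $x$ is an interior vertex of the path. This detaches a cycle, and the former successor of $x$ becomes the tail. The head can detach a cycle in the symmetric way.

Put
$$d=\lceil\log_2n\rceil,\qquad N=2^d,\qquad k=d^3,\qquad J=\lfloor n/d^7\rfloor .$$

A *diamond chain* has $d+1$ *junctions* in sequence. Each junction is joined to the next by two directed paths of length two, with separate middle vertices. It has $N$ paths from its first junction to its last, and is a directed relative of the graph in [8, Figure 2].

A *ring* is a diamond chain together with an arc from its last junction to its first. It has $N+1$ families of disjoint cycles: either the whole ring is idle, or one of its $N$ cycles is present.

The digraph $D$ has the following parts.

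- **The spider.** This has a centre $o$ and $2k$ otherwise disjoint legs of length $J$. Of these, $k$ are directed towards $o$ and $k$ away from $o$.
- **The shared vertices** $r,s,t,t_1,\dots,t_k$, with arcs $o\to s$, $r\to s$, $s\to t_h$ and $t\to t_h$ for $1\le h\le k$.
- **The cells**, $J$ in number. Each contains a ring $R$ with first junction $q$ and last junction $c$, and a ring $R'$ with first junction $q'$ and last junction $c'$. It also contains two diamond chains $A,B$ and vertices $p,p_1,\dots,p_k,e,f,g$. The further arcs are
$$c\to p,\quad c'\to p,\quad p\to p_h\ \ (1\le h\le k),\quad p\to s,$$
$$c\to A\to r,\qquad p\to B\to t,$$
$$e\to c',\quad g\to q,\quad g\to q',\quad c\to f,\quad c'\to f.$$
An arc into $A$ or $B$ enters its first junction, and an arc out of it leaves its last junction.
- **Spare vertices**, isolated in $D$, which bring the total to $n$.

The vertices $e,f,g$ are needed only in section 5. There are $O(Jk)=O(n/d^4)$ arcs and non-spare vertices. Every cycle of $D$ lies in a ring, no path meets two rings, and no arc enters a cell from outside. All out-degrees are $O(k)$, and so are all in-degrees except those of $r,s,t$.

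Let $\nu[b,a]$ be the number of states with tail $b$ and head $a$, divided by $|\mathcal M|=(N+1)^{2J}$. With unit activities, every such state has
$$\Lambda=\Theta(1/\nu[b,a]).\tag{1}$$
A path from $b$ to $a$ contributes $1$ to $\nu[b,a]$ if it avoids the rings, and $1/(N+1)$ if it contains a junction of a ring. Every path contributes at least $1/(N+1)$.

For $b$ on a ring, let $\sigma(b)$ count the paths from $b$ to the last junction of that ring. Counting paths gives
$$\nu[b,c']=\nu[b,p]=\nu[b,p_h]=\nu[b,s]=\frac{\sigma(b)}{N+1}\qquad(b\in R'),\tag{2}$$
$$\nu[b,s]=\sigma(b),\qquad \nu[b,t_h]=\frac{2N+1}{N+1}\,\sigma(b)\qquad(b\in R),\tag{3}$$
$$\nu[p,s]=1,\qquad\nu[p,t_h]=N+1,\qquad\nu[s,t_h]=1.\tag{4}$$

By (4), the move from $[p,t_h]$ to $[s,t_h]$ is hard to reverse, which gives the tail a chance to enter the spider. The direct move from $[p,s]$ to $[p,t_h]$ has rate only $O(1/N)$. But if $R$ is idle, the tail can first run round $R$. While it is there, (3) lets the head pass from $s$ to $t_h$ at constant rate.

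Call a cell *fresh* if all its vertices have been idle ever since the start. A move that ends this *spoils* the cell. Each move spoils at most one cell. Our main technical result is the following.

**Theorem 4.** *If $C$ is a sufficiently large constant, then in setting (a), with probability $1-o(1)$, at least $J/2$ cells are fresh after $T$ steps.*

This implies Theorem 1(a). Under $\pi$, condition on the path, or on its absence. Rings that meet the path are not idle, and each other ring is idle with probability $1/(N+1)$. So the stationary probability that any ring is idle is at most $2J/(N+1)=o(1)$.

## 4. ANALYSIS OF THE MARKOV CHAIN

We shall show that whenever the chain is in a position to spoil a cell, it has a good chance of falling into the trap before it spoils more than a few.

Call an event *likely* if its probability is at least $d^{-O(1)}$. All implied constants are absolute. Call a state *quiet* if the total rate of its moves is at most $d^{O(1)}$. By the degree bounds, every near-perfect state whose tail is not $r$, $s$ or $t$ is quiet. Call a move *easy* if its rate is $\Omega(1)$. By (1), a slide is easy if it increases $\nu$ by at most a constant factor. We use two rules repeatedly.

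- **(R1)** At a quiet state, any specified easy move is likely to be the next move.
- **(R2)** At any state, given at least $J/2$ easy moves, it is likely that the next move is one of them.

The second rule holds because the total rate is always $O(n)$. By the strong Markov property, a bounded succession of likely events is likely.

Going round a ring takes $\Theta(d)$ moves, so it needs a separate argument. Consider a state $M_1$ in which one end of the path, the *walker*, is on a ring. The other end, the *sitter*, is at a vertex $z$ outside the rings. Suppose the sitter can extend the path to any vertex in a set $S$ of *seats*.

Let $U$ consist of the states obtained from $M_1$ by letting the walker extend the path through zero or more idle vertices of its ring, with the sitter at $z$ or on a seat. The walker has *arrived* when no further such extension is possible.

**Lemma 5.** *Suppose that $|S|\ge k$ and that the following hold throughout $U$.*

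*(i) The weight of a state is $\Theta(2^{-j}\Lambda(M_1))$, where $j$ is the number of junctions added by the walker.*

*(ii) The walker has $O(1)$ moves. They stay in $U$ unless it is at its starting point or has arrived.*

*(iii) From a seat, the sitter can only return to $z$. From $z$, it has $O(|S|/d^3)$ moves besides those to seats.*

*Then, with probability $\Omega(1/d)$, the chain goes from $M_1$, without leaving $U$, to a state in which the walker has arrived and the sitter is at $z$.*

*Proof.* We may assume that the walker has not already arrived, and rescale so that $\Lambda(M_1)=1$. Divide $U$ into $O(d)$ layers according to the number of vertices added by the walker. For a fixed position of the sitter, a layer with $j$ added junctions has $\Theta(2^j)$ states, so its total weight is $\Theta(1)$.

Apply Lemma 3 with $X$ the first layer, $Y$ the last layer, and $L$ the complement of $U$. For the flow, choose a seat and a maximal extension uniformly at random, and let the walker follow that extension. Each layer contributes energy $O(1/|S|)$, so $E_1=O(d/|S|)$.

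For the function, take the indicator of $U$. By (ii) and (iii), the moves that leave $U$ from any one intermediate layer have total conductance $O(|S|/d^3)$. Thus $E_2=O(|S|/d^2)$, and $\Phi=\Omega(|S|/d)$.

The moves from $M_1$ have total conductance $O(|S|)$. Each other state of $X$ is therefore reached by the first move with probability $\Omega(1/|S|)$, and its own moves have total conductance $O(1)$. Hence, for $x\in X$ and $y\notin X$, the first exit from $X$ is the move $x\to y$ with probability $\Omega(Q(x,y)/|S|)$. The chain consequently reaches $Y$ before $L$ with probability $\Omega(\Phi/|S|)=\Omega(1/d)$. If the sitter is then on a seat, the next move returns it to $z$ with probability $\Omega(1)$. $\square$

We call the event in Lemma 5 a *crossing*.

**Lemma 6.** *Suppose the path is $c'\to p$, and all other vertices on the two rings of that cell are idle. Then the chain is likely to reach $[s,t_1]$ without spoiling another cell.*

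*Proof.* We prescribe the route
$$[c',p]\Rightarrow[q',p]\to[q',s]\to[p,s]\to[c,s]\Rightarrow[q,s]\to[q,t_1]\to[p,t_1]\to[s,t_1].$$

The double arrows are crossings, with the tail as walker. In the first, $z=p$ and the seats are the $p_h$. The head has three other moves at $p$, and (2) gives condition (i). In the second, $z=s$ and the seats are the $t_h$. The head has one other move at $s$, and (3) gives condition (i). Condition (ii) holds because a ring is attached to the rest of $D$ only at its first and last junctions.

The single arrows are slides. The slide $[q',s]\to[p,s]$ detaches a cycle of $R'$, and $[q,t_1]\to[p,t_1]$ detaches a cycle of $R$. The others are extensions and a retraction. The values of $\nu$ at the nine displayed states are
$$\frac1{N+1},\ \ \frac N{N+1},\ \ \frac N{N+1},\ \ 1,\ \ 1,\ \ N,\ \ \frac{N(2N+1)}{N+1},\ \ N+1,\ \ 1 .$$
So each slide is an easy move from a quiet state, and (R1) applies. $\square$

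The *trap* is the set of states whose tail is on the spider and whose path has at least one arc. All these states have $\nu=1$, and no move from them alters a cell. Put
$$T_0=\lfloor J^2/(\gamma d^2)\rfloor .$$

**Lemma 7.** *From any state $[s,t_h]$, the chain is likely to enter the trap without spoiling a cell and then to stay there for $T_0$ steps.*

*Proof.* The cycles will not change, so we fix them. The *depth* of a vertex of the spider is its distance from $o$, ignoring directions. Let $X$ be the set of $k^2$ states whose tail is at depth one on an incoming leg and whose head is at depth one on an outgoing leg.

The state $[s,t_h]$ is quiet. Indeed, by (4) each of the $J$ extensions of its tail into a cell has rate $O(1/N)$, and it has only $O(1)$ other moves. For any specified $[b,a]\in X$, rule (R1) now shows that the route
$$[s,t_h]\to[o,t_h]\to[b,t_h]\to[b,s]\to[b,o]\to[b,a]$$
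is likely. It remains to find one state of $X$ from which a long stay is likely.

Adjoin a vertex $\partial$ to the network, with an edge of conductance $J^{-2}\Lambda(M)$ to each trap state $M$ whose path contains $o$. Keep the self-loops of the chain. The walk on this network is then our chain, interrupted at each step, with probability at most $\gamma/J^2$, by a jump to $\partial$. We apply Lemma 3 with $Y=\{\partial\}$ and with $L$ the states outside the trap.

*The flow.* Choose an incoming leg and an outgoing leg uniformly at random. The depths $(i,j)$ of the tail and head range over a $J\times J$ grid, with conductances $\Theta(1)$. Start at $(1,1)$ and follow Pólya's urn: increase $i$ with probability $i/(i+j)$, and otherwise increase $j$. This is the classical flow in a planar grid [10, Chapter 9], used for upper bounds in [4]. On reaching the line $i+j=l+1$, the position is uniform over its $l$ points. Stop at a value of $l$ chosen uniformly from $(J/2,J]$, and go to $\partial$.

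For a single pair of legs, the grid edges contribute energy $O(\sum_{l\le J}l\cdot l^{-2})=O(d)$. There are $O(J^2)$ edges to $\partial$, each with flow $O(J^{-2})$ and conductance $\Theta(J^{-2})$, and together they contribute $O(1)$. The $k^2$ grids are disjoint, so $E_1=O(d/k^2)$.

*The function.* Give the value $1$ to $\partial$ and to every trap state whose path contains $o$. Any other trap state has its path inside one leg, with ends at depths $i>j\ge1$. Give it the value $(i-j)/i$. This formula also gives the correct values when $j=0$ and when $j=i$.

In one leg, there are $O(i)$ moves from states whose deeper end is at depth $i$, and each changes the function by $O(1/i)$. So each leg contributes energy $O(d)$. The only other moves that change the function are the $k+2$ retractions that leave the trap from $[o,s]$ and the states $[o,t_h]$. Hence $E_2=O(kd)$.

Since $k=d^3$, Lemma 3 gives $\Phi=\Omega(k^2/d)$. At each state of $X$, the edges other than the self-loop have total conductance $O(1)$. Thus from some state of $X$ the walk reaches $\partial$ before leaving the trap with probability $\Omega(1/d)$. A jump to $\partial$ occurs in the first $T_0$ steps with probability at most $\gamma T_0/J^2\le d^{-2}$. From this state, therefore, the chain stays in the trap for $T_0$ steps with probability $\Omega(1/d)$. $\square$

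Call a state a *launch state* if a single move from it can spoil a cell that is currently fresh.

**Lemma 8.** *Suppose the chain is at a launch state and at least $5J/8$ cells are fresh. Then there is a prescribed route, which the chain is likely to follow, that spoils at most two cells, passes through $\mathcal M$ at most once, and ends with $T_0$ steps in the trap.*

*Proof.* No arc enters a cell from outside. So a launch state is either perfect or has its tail at $r$, $s$ or $t$.

*Case I: the state is perfect.* Every removal leads to a state of weight $O(N)$. In a fresh cell, removing the edge that makes $c'$ idle leads to $[c',c']$, which has weight $\Theta(N)$. Whatever the value of $\kappa$, each of these at least $J/2$ removals therefore has the largest possible rate, up to a constant factor. It is likely that one of them is the next move. Follow it by the easy move to $[c',p]$, and apply Lemmas 6 and 7.

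*Case II: the state is $[s,t_h]$.* Apply Lemma 7.

*Case III: the state is $[s,s]$, or its tail is $r$ or $t$.* In each cell the tail can extend to a vertex $x$, which is respectively $p$, the last junction of $A$, or the last junction of $B$. Both the old and the new state have $\nu=1$. By (R2), one of these moves is likely to be next. The head can then retract to $x$ in at most three easy moves from quiet states. Finally, an easy addition leads from the quiet state $[x,x]$ to a perfect matching. At most one cell has been spoiled, and we continue as in Case I. $\square$

*Proof of Theorem 4.* Whenever the chain is at a launch state and no attempt is under way, begin an *attempt* to follow the route of Lemma 8. The attempt succeeds if the route is completed. It fails, and ends, at the first move that departs from the route; during a crossing, this means a move out of $U$.

Counting a possible failing move, an attempt spoils at most three cells. No cell is spoiled outside an attempt. Hence each of the first $\lfloor J/8\rfloor$ attempts begins with at least $5J/8$ fresh cells, and more than $J/2$ cells remain fresh until all these attempts are over.

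Given the past, each attempt succeeds with probability at least some $\rho=d^{-O(1)}$. By the Chernoff bound, the probability that all $\lfloor J/8\rfloor$ attempts finish with fewer than $\rho J/20$ successes is $o(1)$. That many successes take at least
$$\rho JT_0/20\ge\gamma^{-1}n^3d^{-O(1)}$$
steps, which exceeds $T$ if $C$ is large enough. $\square$

## 5. POSITIVE ACTIVITIES

The algorithm of [8] runs on the complete bipartite graph, with small activities on the non-edges of $G$. Theorem 1(b) does not follow from part (a) by continuity. Hole patterns that were impossible now receive full weight, however small the new activities are, and they offer new ways of spoiling cells. We choose the activities so that these too lead to the trap.

Call the arc corresponding to a non-edge of $G$ a *jump*. Call a vertex *plain* if it is not on a ring and is not one of the vertices $e,f,g$. Reachability always refers to $D$, and a vertex counts as its own ancestor and descendant. All descendants of a plain vertex are plain.

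Put $K=3J$, and define integer labels $\alpha,\beta$ as follows.

| Vertex | $\alpha$ | $\beta$ |
|---|---|---|
| $e$ or $g$ | $0$ | $K-1$ |
| $f$ | $1$ | $0$ |
| on a ring | $2$ | $K$ |
| plain | $3+{}$length of the longest plain path ending there | length of the longest path starting there |

For large $n$, all labels lie in $[0,K]$, and plain vertices have $\beta<K-1$. The labels are designed to have two properties.

- Among the descendants of $b$, the label $\alpha$ has a unique minimizer $\mathrm{out}(b)$. If $b$ is on a ring, this is the vertex $f$ of its cell. Otherwise it is $b$.
- Among the ancestors of $a$, the set $\mathrm{In}(a)$ of minimizers of $\beta$ is $\{g\}$ if $a\in R$, is $\{e,g\}$ if $a\in R'$, and is $\{a\}$ otherwise.

Let $\eta=n^{-50}$, and give the jump $x\to y$ the activity
$$\eta^{\,2K+1+\alpha(x)+\beta(y)}.$$
This is at least $\eta^{4K+1}\ge1/n!$.

Call a state *regular* if it has maximum activity among the states with its hole pattern. Any one jump has greater activity than any two together. So the regular states are the states of $G$, together with the following states $[b,a]$ for which $a$ is not reachable from $b$: the state has exactly one jump, which lies on the path and goes from $\mathrm{out}(b)$ to a vertex of $\mathrm{In}(a)$.

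Extend the definition of $\nu[b,a]$ by counting regular states, still dividing by $(N+1)^{2J}$. If $a$ is not reachable from $b$, the descendants of $b$ and the ancestors of $a$ are disjoint, and no ring meets both sets. Therefore
$$\nu[b,a]=\nu[b,\mathrm{out}(b)]\sum_{y\in\mathrm{In}(a)}\nu[y,a].\tag{5}$$

**Lemma 9.** *Estimate (1) holds for all regular near-perfect states. The irregular states have stationary probability $o(1)$. With probability $1-o(1)$, the chain from $M_0$ visits none of them in its first $n^4/\gamma$ steps.*

*Proof.* There are $O(N^2)$ paths in $D$ between any two vertices, and so at most $n^5$ paths in all. Deleting the jumps from a state with $j$ jumps leaves at most $j+1$ paths of $D$ and a family of cycles of $D$. There are thus at most $n^{7j+5}(N+1)^{2J}$ such states. In particular,
$$(N+1)^{-2}\le\nu[b,a]\le n^{12},$$
where the lower bound uses (5).

An irregular state with $j$ jumps has at most $\eta^{\max\{1,j-1\}}$ times the activity of a regular state with the same pattern. So in any pattern, including the perfect one, the ratio of total irregular to total regular activity is at most
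$$(N+1)^2\sum_{j\ge1}n^{7j+5}\eta^{\max\{1,j-1\}}=O(n^{-29}).$$
This proves the first two assertions.

Regular states have weight $\Omega(n^{-12})$, and irregular states have weight $O(\eta n^2)$. A step therefore leaves the regular states with probability $O(\gamma n^{-35})$, which proves the last assertion. $\square$

From now on we suppress all moves to irregular states. The resulting chain is still reversible with respect to $\Lambda$. The description of regular states has two immediate consequences.

First, a move from a state $[b,a]$ of $G$ can insert a jump only if $a=\mathrm{out}(b)$ or $b\in\mathrm{In}(a)$. Such states are of three types:

1. $[x,x]$, with $x$ outside the rings;
2. $[b,f]$, with $b$ on a ring of the same cell;
3. $[z,a]$, with $a$ on a ring and $z\in\mathrm{In}(a)$.

Every other state of $G$ has exactly the moves that it had in section 4.

Second, a state that contains a jump has no move inserting another jump. If its tail is $r$, $s$ or $t$, then the jump leaves the tail, and extending the tail would give an irregular state. So every state containing a jump is quiet, and none is a launch state.

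*Proof of Theorem 1(b).* The routes in Lemmas 6 and 7, and in Cases I and II of Lemma 8, avoid all three types. Their analysis is unchanged. The route in Case III is valid as far as $[x,x]$, which is of type 1; if it starts at $[s,s]$, it is already at such a state. To restore Lemma 8, it suffices to give a likely route from each of the three types to the trap, spoiling at most one cell.

*Type 1.* In a fresh cell, use the route
$$[x,x]\to[x,e]\to[x,c']\to[e,c']\to[e,p]\to[c',p].$$
Here $\nu[e,c']=\nu[e,p]=1/(N+1)$ and $\nu[g,c']=N/(N+1)$. By (5), the first three states have $\nu=1$. The last three have $\nu=1/(N+1)$. All five moves are therefore easy, and (R2) applies to the first because any fresh cell will do.

The remaining moves start from quiet states. Only $[e,c']$ needs checking. Its tail can take a jump from any vertex $x'$ that is outside the rings and is not an ancestor of $c'$. Since $\nu[x',c']=1$, these moves have total rate $O(n/N)=O(1)$. So (R1) applies, and we finish with Lemmas 6 and 7.

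*Type 2.* Apply Lemma 5 with the tail as walker, $z=f$, and the spare vertices as seats. For a spare vertex $y$, equation (5) gives $\nu[b,y]=\nu[b,f]=\sigma(b)/(N+1)$, which is condition (i). Condition (ii) holds as before. Condition (iii) holds because only $O(n/d^4)$ vertices are not spare.

After the crossing, move the head to some spare vertex $y$, using (R2). Let the tail detach the cycle of its ring, giving $[f,y]$, and then retract the head to give $[f,f]$. All these states have $\nu=\Theta(1)$, so (R1) applies to the last two moves. We have reached a state of type 1 without spoiling a cell.

*Type 3.* If the state is $[e,c']$, which is quiet, first make the easy move to $[e,q']$. Now apply Lemma 5 with the head as walker, the tail at $z$, and the spare vertices as seats. Throughout $U$, the value $(N+1)\nu[z,a]$ is the number of paths from the first junction of the ring to $a$. By (5), $\nu[x,a]$ is within a factor two of $\nu[z,a]$ for every spare vertex $x$. This gives condition (i), and the other conditions hold as for type 2.

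After the crossing, move the tail to some spare vertex $x$. Let the head detach the cycle of its ring, giving $[x,z]$, and then retract to $[x,x]$. Again all these states have $\nu=\Theta(1)$, and we are likely to reach type 1 without spoiling a cell.

Thus Lemma 8 holds, and the proof of Theorem 4 applies unchanged. Given its path, a regular state has its cycles uniformly distributed, so it contains an idle ring with probability $o(1)$, as in section 3. Lemma 9 transfers both conclusions to the unrestricted chain. $\square$

## 6. THE UPPER BOUND

We combine the encoding method of [7, 8] with two recent ideas. As in [5], we compare a near-perfect matching with a perfect one by switching only an augmenting path. As in [4], we open each alternating cycle at a random edge. Keeping one hole fixed throughout avoids the logarithm in the two-ended routing of [4].

The graph and its activities are now arbitrary. Put $Z=\lambda(\mathcal M)$ and $\zeta(u,v)=\lambda(\mathcal M(u,v))/Z$. Lemma 6 of [8] states that, for an edge $(x,y)$, a left vertex $u$ and a right vertex $v$,
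$$\lambda(x,y)\zeta(x,y)\le1,\qquad\lambda(x,y)\zeta(x,v)\zeta(u,y)\le\zeta(u,v).\tag{6}$$
The second inequality is stated there for distinct vertices; otherwise it follows from the first.

*Proof of Theorem 2.* Let $\Lambda^*$ be the weight function with $w=w^*$ and $\kappa=1$, so that $\Lambda\ge\Lambda^*/2$. For a real function $\varphi$ on the states, put
$$Q^*(M,M')=\frac{\min\{\Lambda^*(M),\Lambda^*(M')\}}Z,\qquad \mathcal D=\sum_{M\to M'}Q^*(M,M')\bigl(\varphi(M)-\varphi(M')\bigr)^2,$$
where the sum is over directed moves. Let $\mu$ and $\mu_{uv}$ be the distributions proportional to $\lambda$ on $\mathcal M$ and on a nonempty $\mathcal M(u,v)$.

*Near-perfect matchings.* Draw $I\sim\mu_{uv}$ and $F\sim\mu$ independently. The symmetric difference $I\oplus F$ contains a path from $u$ to $v$. Slide the hole at $u$ along this path, and finish with an addition at $v$. This route has at most $n$ moves and ends at a perfect matching $I'$. Switching the path in both $I$ and $F$ is an activity-preserving bijection from $\mathcal M(u,v)\times\mathcal M$ to $\mathcal M\times\mathcal M(u,v)$. Hence $I'\sim\mu$.

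We claim that
$$\Pr[\text{the route uses }M\to M']\le Q^*(M,M').\tag{7}$$
Consider a slide from $M\in\mathcal M(x,v)$ that inserts $(x,y)$ and deletes $(x',y)$. If the route uses it, then the multiset $I+F-M-(x,y)$ is a matching in $\mathcal M(u,y)$. This matching determines $I+F$, and hence the path. Switching back the part of the path from $u$ to $x$ then recovers $I$, and so $F$. By (6), the probability in (7) is at most
$$\frac{\lambda(M)\lambda(x,y)\zeta(u,y)}{Z\zeta(u,v)}\le\frac{\lambda(M)}{Z\zeta(x,v)}=\frac{\Lambda^*(M)}Z.$$
Since $\lambda(M)\lambda(x,y)=\lambda(M')\lambda(x',y)$, it is also at most $\Lambda^*(M')/Z$. For an addition, the probability is at most $\Pr[I'=M']=\lambda(M')/Z$, which equals $Q^*(M,M')$ by (6). This proves (7).

A move on one of these routes determines $v$, so it is used for at most $n$ pairs $(u,v)$. Cauchy–Schwarz along the routes gives
$$\sum_{u,v}\mathbb E\bigl(\varphi(I)-\varphi(I')\bigr)^2\le n^2\mathcal D.\tag{8}$$

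*Perfect matchings.* Draw $I,F\sim\mu$ independently. Given $I+F$, the matching $I$ is a uniform point of a cube with one coordinate for each cycle $\Gamma$ of $I\oplus F$, and $F$ is the opposite point. Enflo's inequality [6] therefore gives
$$2\operatorname{Var}_\mu\varphi=\mathbb E\bigl(\varphi(I)-\varphi(F)\bigr)^2\le\mathbb E\sum_\Gamma\bigl(\varphi(I)-\varphi(I\oplus\Gamma)\bigr)^2.$$
(On each cube, this is the inequality $4\sum_{|S|\text{ odd}}\hat\varphi(S)^2\le4\sum_S|S|\hat\varphi(S)^2$.)

Suppose $\Gamma$ contains $l$ edges of $I$. For each such edge $(u,v)$, remove it and then follow the route defined above for the pair $(I-(u,v),F)$. This leads to $I\oplus\Gamma$ in $l+1$ moves. Apply Cauchy–Schwarz to each route, and average over the $l$ choices. The term for $\Gamma$ is then at most $(l+1)/l\le2$ times the sum of the squared increments of $\varphi$ over all $l$ routes.

A given removal $M\to M'$ is used at most $\lambda(M)/Z=Q^*(M,M')$ times in expectation. By (7), the expected number of uses of a given slide or addition with right hole $v$ is at most
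$$\sum_u\Pr[(u,v)\in I]\;Q^*(M,M')=Q^*(M,M').$$
It follows that
$$\operatorname{Var}_\mu\varphi\le\mathcal D.\tag{9}$$

*Combining the estimates.* Let $W$ be the total $\Lambda$-weight. The perfect matchings have weight $\kappa Z$, and each other pattern has weight at most $2Z$. By (8) and (9),
$$\begin{aligned}\frac WZ\operatorname{Var}_\pi\varphi&\le\kappa\operatorname{Var}_\mu\varphi+2\sum_{u,v}\mathbb E_{\mu_{uv}}(\varphi-\mathbb E_\mu\varphi)^2\\&\le\kappa\operatorname{Var}_\mu\varphi+4n^2\mathcal D+4n^2\operatorname{Var}_\mu\varphi\ \le\ 9n^2\mathcal D.\end{aligned}$$
The Dirichlet form of the chain is at least $\gamma Z\mathcal D/(4W)$. So the relaxation time $\tau_{\rm rel}$ is at most $36n^2/\gamma$.

A lazy reversible chain started at $M$ is within distance $\delta$ of stationarity after $\lceil\tau_{\rm rel}\ln(1/(\delta\pi(M)))\rceil$ steps [10, Chapter 12]. Since $W\le3n^2Z$, a perfect matching of maximum activity has $\pi(M)\ge1/(3n^2\,n!)$. The theorem follows. $\square$

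## 7. OTHER CONSEQUENCES

On a sparse graph most proposals are rejected, and an implementation may skip them. The relevant cost is then the number of moves. Even by this measure, the chain can be slower than the $\tilde O(n^2)$ sampler of [4] by a factor of nearly $n$.

**Corollary 10.** *In either setting of Theorem 1, the expected number of moves made by the chain before its distribution is within $1/4$ of stationarity is at least $n^3/(\log n)^{O(1)}$.*

*Proof.* By Theorem 2, the time in question is less than $n^4/\gamma$, so Lemma 9 applies in setting (b). At that time, with probability at least $3/4-o(1)$, no ring is idle. By the proof of Theorem 4, with probability at least $3/4-o(1)$ the chain has spent $\rho JT_0/20$ steps or more in the trap. Each step from a trap state is a move with probability $\Omega(\gamma)$, since retractions there are easy. $\square$

The algorithm of [8] refines its weights using only the frequencies of hole patterns. One might hope that these become accurate long before the chain mixes. In our example they do not.

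**Corollary 11.** *In either setting of Theorem 1, with probability $1-o(1)$, the fraction of the first $T$ steps spent at perfect matchings is at most $\pi(\mathcal M)(\log n)^{O(1)}/n$.*

*Proof.* With probability $1-o(1)$, the first $\lfloor J/8\rfloor$ attempts are not all over by time $T$. Until they are over, every visit to $\mathcal M$ belongs to an attempt, and each attempt accounts for at most one visit. (A failing move into $\mathcal M$ begins the next attempt.)

By (6), each of the $n$ removals has rate $\Omega(1/\kappa)$, so a visit lasts $O(\kappa/(\gamma n))$ steps in expectation. These visits therefore have expected total length $O(J\kappa/(\gamma n))=o(\kappa/\gamma)$. By Markov's inequality, the fraction in question is at most $\kappa/(\gamma T)$ with probability $1-o(1)$. Finally, $\pi(\mathcal M)\ge\kappa/(3n^2)$. $\square$
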